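# Correlated priors can make the probabilistic serial mechanism robustly incentive compatible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta and Mishra (2020) showed that the probabilistic serial (PS) mechanism is ordinally Bayesian incentive compatible (OBIC) under the uniform prior, but not throughout any neighborhood of an i.i.d. prior. We ask whether it is OBIC throughout a neighborhood of some correlated prior. With $n\ge3$ agents and $n$ objects, it is: the priors under which PS is OBIC form a polytope of full dimension, with the uniform prior on its boundary. We then let preferences be noisy copies of an unobserved, uniformly drawn ranking. With Mallows noise below a threshold that depends on $n$, PS is OBIC throughout a neighborhood of the prior. With a fixed set of at least three objects and sufficiently many copies of each, the same holds for any given Mallows noise and any given logit noise with distinct weights. In these large markets, OBIC fails if the ranking is disclosed.

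## 1 Introduction

This paper asks whether truth-telling in the probabilistic serial (PS) mechanism can survive small errors in the designer's knowledge of the prior. PS is ordinally efficient, anonymous and envy-free. It is not strategy-proof, and with four or more agents neither is any ordinally efficient mechanism that treats equals equally (Bogomolnaia and Moulin, 2001).

Dasgupta and Mishra (2020) study the weaker requirement of *ordinal Bayesian incentive compatibility* (OBIC). They find that PS satisfies it under the uniform prior, but that every neighborhood of an i.i.d. prior contains a prior under which it fails. Their analysis leaves open whether this fragility is due to the mechanism or to independence. Call a mechanism *robustly OBIC* at a prior if it is OBIC with respect to all nearby priors, including correlated and asymmetric ones. Is PS robustly OBIC at any prior?

We give three results. First, for every $n\ge 3$, the priors under which PS is OBIC form a polytope with nonempty interior, and this interior contains no independent prior (Theorem 1). The same is true of every eating mechanism with positive speeds. In particular, PS is robustly OBIC at full-support priors arbitrarily close to the uniform prior. Robust OBIC is therefore compatible with ordinal efficiency and envy-freeness.

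Second, we consider a standard source of correlation. A common ranking is drawn uniformly and is not observed, and each preference is a noisy copy of it. With Mallows noise below a threshold that depends on $n$, PS is robustly OBIC (Theorem 2). Strong positive correlation alone does not explain this. If the same noise is truncated to at most one swap per agent, then for $n\ge5$ PS is not OBIC at any sufficiently small noise level.

Third, we fix a set of at least three objects and let the number of copies of each grow. The noise then need not be small. For any given Mallows noise, or logit noise with distinct weights, PS is robustly OBIC in all sufficiently large markets. It ceases to be OBIC there if the common ranking is disclosed (Theorem 3).

The intuition is that an agent manipulates PS by listing a contested object ahead of a less contested one that she prefers. If her own preference is her only evidence about demand, she expects the objects she prefers to be the contested ones.

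### 1.1 Related literature

OBIC is due to d'Aspremont and Peleg (1988). In voting, Majumdar and Sen (2004) show that it is very restrictive under generic independent priors. Bhargava, Majumdar and Sen (2015) show that positively correlated beliefs restore locally robust possibilities, in the spirit of Crémer and McLean (1988). The idea of seeking robustness in correlation is theirs, and theirs is the closest work to ours after Dasgupta and Mishra (2020). The assignment problem needs a different argument. A voter who agrees with everyone obtains her best outcome. In our model she competes with everyone, and many lies do exactly as well as the truth. Our proofs determine how disagreement breaks these ties.

Several papers weaken strategy-proofness for PS without using a prior (Bogomolnaia and Moulin, 2001; Balbuzanov, 2016; Mennle and Seuken, 2021). These notions do not make truth-telling optimal for every utility function. Ekici and Kesten (2016) study equilibria under complete information. Bogomolnaia and Moulin (2002) obtain strategy-proofness when agents share a ranking and differ only in where they place an outside option. The profiles in Section 4 resemble theirs, but we allow every misreport.

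In large markets, Kojima and Manea (2010) show that truth-telling is dominant for a given utility function once there are enough copies. Their threshold depends on the utility function. Azevedo and Budish (2019) obtain approximate incentive compatibility under i.i.d. beliefs. Theorem 3 gives exact incentive compatibility for all utility functions at once. Its second part shows that market size alone does not deliver this.

Finally, the position of independent priors on the boundary of our polytope parallels that of Nash equilibria among correlated equilibria (Nau, Gomez Canovas and Hansen, 2004).

## 2 Model

**Preferences.** There is a set $N$ of $n\ge3$ agents. Until Section 5.2 there are $n$ objects, with one copy of each. A preference $P$ is a strict ranking of the objects, and $\mathcal P$ is the set of preferences. We write $P(k)$ for the object in position $k$, $\mathrm{top}_k(P)=\{P(1),\dots,P(k)\}$, and $[k]=\{1,\dots,k\}$.

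**Mechanisms.** A mechanism $Q$ maps each reported profile to a bistochastic matrix of shares. Agent $i$'s total share of a set $S$ of objects is $Q_{iS}$.

An *eating mechanism with positive speeds* is given by continuous, strictly increasing functions $f_j:[0,1]\to[0,1]$ with $f_j(0)=0$ and $f_j(1)=1$. At each moment, agent $j$ eats the best available object according to her report, and by time $t$ she has eaten $f_j(t)$ in total. Her shares are the amounts she has eaten by time $1$. PS is the case $f_j(t)=t$. We often use the following fact.

> **(E)** An object that is exhausted before time $1$ has been eaten by at least two agents.

**Priors.** A prior $\pi$ is any probability distribution on $\mathcal P^n$. It is *independent* if it is a product distribution, and *exchangeable* if it is invariant under permutations of the agents. The *uniform prior* makes all profiles equally likely.

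## 3 Robust OBIC

Suppose that agent $i$ has preference $P$ and reports $P'$. With $S=\mathrm{top}_k(P)$, her *loss at level $k$* is
$$\Delta_i(P,P',k;P_{-i})=Q_{iS}(P,P_{-i})-Q_{iS}(P',P_{-i}).$$
We write $\Delta$ when the arguments are clear.

**Definition 1.** A mechanism is **OBIC** with respect to $\pi$ if, for all $i,P,P',k$,
$$\sum_{P_{-i}}\pi(P,P_{-i})\,\Delta_i(P,P',k;P_{-i})\ge0.\tag{1}$$
It is **robustly OBIC** at $\pi$ if it is OBIC with respect to every prior in some neighborhood of $\pi$.

Condition (1) says that, conditional on her own preference, an agent's truthful lottery first-order stochastically dominates the lottery from any other report.

In an eating mechanism, $\Delta$ is identically zero if $k=n$. It is also identically zero if $P$ and $P'$ agree in their first $k$ positions, because the two runs coincide until $S$ is exhausted. We call the remaining inequalities in (1) *essential*.

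**Proposition 1.** *Let $Q$ be an eating mechanism with positive speeds, and suppose that all essential inequalities are strict at $\pi'$. Then $Q$ is robustly OBIC at $\pi'$. If $Q$ is OBIC with respect to $\pi$, it is also robustly OBIC at $(1-\lambda)\pi+\lambda\pi'$ for every $\lambda\in(0,1]$.*

*Proof.* There are finitely many inequalities, and each is linear in the prior. The essential ones are strict at the priors in question, hence nearby. The others hold at every prior. ∎

### 3.1 A motivating example

Consider PS with three agents. An agent with preference $abc$ contemplates reporting $bac$. The table gives her share of $\{a,b\}$ in the only cases where the two reports give different shares.

| Other two agents | Report $abc$ | Report $bac$ | Loss |
|---|---|---|---|
| $abc,\ acb$ | $5/6$ | $3/4$ | $1/12$ |
| $bac,\ acb$ | $3/4$ | $2/3$ | $1/12$ |
| $abc,\ bca$ | $2/3$ | $3/4$ | $-1/12$ |
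| $bac,\ bca$ | $3/4$ | $5/6$ | $-1/12$ |

Type $abc$ must consider the first two rows together at least as likely as the last two. Type $bac$ must believe the reverse. Under independence the two types have the same belief, so both conditions must hold with equality. Under correlation both can be strict.

## 4 Near-consensus and possibilities

For $\ell\in[n-1]$, let $P^\ell$ be obtained from $P$ by moving its last object to position $\ell+1$. Thus $P^{n-1}=P$. Define a prior $\pi^*$ as follows. Draw $P\in\mathcal P$, $j\in N$ and $\ell\in[n-1]$ uniformly and independently. Give agent $j$ the preference $P^\ell$ and everyone else the preference $P$.

**Theorem 1.** *Let $n\ge3$, and let $Q$ be an eating mechanism with positive speeds.*

1. *All essential inequalities are strict at $\pi^*$. Hence the priors with respect to which $Q$ is OBIC form a polytope of full dimension, and each of them is a limit of priors at which $Q$ is robustly OBIC.*
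2. *$Q$ is not robustly OBIC at any independent prior.*

The proof uses two lemmas. Let $t_r$ be the time at which $\sum_j f_j(t_r)=r$.

**Lemma 1.** *If all agents other than $i$ report the same preference, then $\Delta\ge0$ for all $P,P',k$.*

*Proof.* Name the objects so that the common report is $1,2,\dots,n$. Let $S=\mathrm{top}_k(P)$ and $r=\max S$. Given any report of $i$, let $\tau$ be the time at which $[r]$ is exhausted, and let $x$ be her share of $[r]$. The others eat from $[r]$ until $\tau$, so
$$x+\sum_{j\ne i}f_j(\tau)=r,\qquad x\le f_i(\tau).$$
Hence $\tau\ge t_r$ and $x\le f_i(t_r)$.

Now let her report $P$. Nobody else eats object $r$ until $[r-1]$ is exhausted, so by (E) object $r$ lasts until $\tau$. She therefore eats from $S$ throughout $[0,\tau]$. This gives $\tau=t_r$, and her share of $S$ is $f_i(t_r)$. ∎

**Lemma 2.** *Suppose that agent $i$ has preference $P$, some agent $j\neq i$ reports $P^\ell$, and the remaining agents report $P$. Then $\Delta\ge0$ for all $P'$ and $k$. The inequality is strict if $\ell\le k<n$ and $\ell$ is the first position in which $P'$ differs from $P$.*

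*Proof.* Let $P$ be $1,2,\dots,n$, let $k<n$, and put $u=\min\{\ell,k\}$. If $i$ is truthful, everyone eats from $[u]$ until $t_u$. If $u<k$, agent $j$ then turns to object $n$. By (E), she stays there until $[k]$ is exhausted. So the time $\tau$ at which $[k]$ is exhausted satisfies
$$k=f_i(\tau)+\sum_{h\ne i,j}f_h(\tau)+f_j(t_u),\tag{2}$$
and $i$'s share of $[k]$ is $f_i(\tau)$.

If $i$ reports $P'$, let $x$ be her share of $[k]$. Let $\sigma'$ and $\tau'$ be the times at which $[u]$ and $[k]$ are exhausted. Then $\sigma'\ge t_u$, $x\le f_i(\tau')$, and
$$k\ge x+\sum_{h\ne i,j}f_h(\tau')+f_j(\sigma').\tag{3}$$
If $x\ge f_i(\tau)$, then $\tau'\ge\tau$, and comparing (2) with (3) forces $x=f_i(\tau)$ and $\sigma'=t_u$. Thus $\Delta\ge0$, with strict inequality whenever $\sigma'>t_u$.

Under the additional hypothesis, $u=\ell$, and at time $t_{\ell-1}$ agent $i$ starts on an object outside $[\ell]$. Hence $\sigma'>t_\ell$. ∎

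*Proof of Theorem 1.* At each profile in the support of $\pi^*$, Lemma 1 applies to agent $j$ and Lemma 2 applies to everyone else. So no term in (1) is negative. For an essential inequality, Lemma 2 supplies a positive term. Part 1 now follows from Proposition 1.

For part 2, suppose that $Q$ is robustly OBIC at an independent prior $\pi$. Robustness is an open condition, so we may assume that $\pi$ has full support. Let $P'$ be obtained from $P$ by swapping its first two objects, and let $k=2$. By independence, the left sides of (1) for $(P,P')$ and for $(P',P)$ are negative multiples of each other. Both are therefore zero. By Lemma 2, the first contains a positive term. Slightly lowering the probability of that profile and renormalizing violates (1), a contradiction. ∎

**Corollary 1.** *Let $n\ge3$. PS is robustly OBIC at exchangeable full-support priors arbitrarily close to the uniform prior. Moreover, for every full-support distribution $\mu$ on $\mathcal P$, it is robustly OBIC at some exchangeable full-support prior whose marginals all equal $\mu$.*

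*Proof.* PS is OBIC with respect to the uniform prior $\pi^U$ (Dasgupta and Mishra, 2020, Corollary 1). For the first claim, apply Proposition 1 to $(1-\lambda)\pi^U+\lambda\pi^*$.

For the second, choose $\lambda>0$ so small that $\nu=(\mu-2\lambda/n!)/(1-2\lambda)$ is a distribution. Let $\pi^\nu$ give all agents the same preference, drawn from $\nu$. By Lemma 1, PS is OBIC with respect to $\pi^\nu$. Since $\pi^*$ has uniform marginals, the prior $(1-2\lambda)\pi^\nu+\lambda\pi^U+\lambda\pi^*$ has the required properties. ∎

By part 2 of Theorem 1, the neighborhoods must shrink as the prior approaches $\pi^U$. At $\pi^*$ itself, the margin for PS is inverse polynomial in $n$. In the strict case of Lemma 2, we have $\sigma'-t_\ell=1/(n(n-1))$, so (2) and (3) give $\Delta\ge 1/(n(n-1)^2)$. Conditional on her preference, the agent assigns this case probability at least $1/n$. Since $|\Delta|\le1$, truth-telling remains optimal under all beliefs within total variation distance $1/(2n^4)$ of her conditional belief under $\pi^*$. These beliefs need not come from a common prior.

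## 5 Noisy copies of a hidden ranking

The prior $\pi^*$ was built for the proof. We now turn to standard models of correlated preferences.

Name the objects by integers, and let $\mu$ be a distribution on $\mathcal P$, interpreted as noise around the ranking $1,2,\dots,n$. The **hidden-ranking prior** $\pi_\mu$ draws the agents' preferences independently from $\mu$, and then applies one uniformly random renaming of the objects to all of them. Agents do not observe the renaming.

Describe a misreport by a permutation $\rho$ of positions, so that an agent with preference $P$ reports the list $P\rho=(P(\rho(1)),\dots,P(\rho(n)))$. PS treats objects symmetrically. Undoing the renaming therefore shows that, under $\pi_\mu$, the left side of (1) for $(P,P\rho,k)$ is a positive multiple of
$$G(\rho,k)=\mathbb E\big[\Delta_i(P_i,P_i\rho,k;P_{-i})\big],\tag{4}$$
where all preferences, **including $P_i$**, are drawn independently from $\mu$. The inequality is essential if $k<n$ and $\rho$ moves some element of $[k]$.

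### 5.1 Mallows noise

An *inversion* of $P$ is a pair of objects $x<y$ with $y$ ranked above $x$. For $\phi\in(0,1)$, *Mallows noise* is given by $\mu(P)\propto\phi^{\mathrm{inv}(P)}$, where $\mathrm{inv}(P)$ is the number of inversions (Mallows, 1957). *Truncated Mallows noise* is this distribution conditioned on $\mathrm{inv}(P)\le1$.

**Theorem 2.** *For every $n\ge3$ there is $\phi_n>0$ such that the following hold for all $\phi\in(0,\phi_n)$.*

1. *With Mallows noise, PS is robustly OBIC at $\pi_\mu$.*
2. *With truncated Mallows noise and $n\ge5$, PS is not OBIC with respect to $\pi_\mu$.*

*Proof.* Fix an essential pair $(\rho,k)$. Write $P=P_i$ and $S=\mathrm{top}_k(P)$. With Mallows noise, (4) is a positive multiple of the polynomial
$$\sum_{\text{profiles}}\phi^{I}\Delta,\qquad I=\sum_j\mathrm{inv}(P_j).\tag{5}$$
We show that its lowest nonzero coefficient is positive. As there are finitely many pairs $(\rho,k)$, part 1 then follows from Proposition 1.

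Call a number a *record* if it precedes all larger numbers in the list $\rho(1),\dots,\rho(n)$. Since $\rho$ moves some element of $[k]$, some element of $[k]$ is not a record. Let $c$ be the largest one. Then:

> **(R)** The lie $P\rho$ lists each of $P(c+1),\dots,P(k)$ ahead of every object that $P$ ranks below it.

The lowest nonzero coefficient will be that of $\phi^{k-c}$.

**Step 1: splitting a profile.** A preference *crosses cut $e$* if its top $e$ objects do not form the set $[e]$. A preference with $r$ inversions crosses at most $r$ cuts, because it arises from $1,\dots,n$ by $r$ adjacent swaps, each of which changes only one top set.

Take a profile with $I\le k-c$. At least one of the cuts $c,\dots,k$ is crossed by no agent's true preference. Let $d$ be the largest such cut. Each preference consists of a *head*, which ranks $[d]$, followed by a *tail*, which ranks the other objects. The cuts $d+1,\dots,k$ are all crossed, so the tails have at least $k-d$ inversions in total.

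In the truthful run, everyone eats from $[d]$ until time $d/n$. In the lying run, let $t^*$ be the first time at which $i$ turns to an object outside $[d]$. Until then everyone eats from $[d]$. So $t^*\le d/n$, and $t^*$ depends only on $\rho$ and the heads.

If $t^*=d/n$, the two runs are in the same state at that time. By (R), the two reports have the same first $k-d$ entries among the remaining objects. Hence $\Delta=0$.

If $t^*<d/n$, some $x\in[d]$ is still available at $t^*$. By (R), the objects $P(c+1),\dots,P(d)$ are already exhausted, so $x\in\mathrm{top}_c(P)$. Let $y$ be one of these $d-c$ objects. By (E), some $j\ne i$ ate $y$ while $x$ was available. Thus $j$ prefers $y$ to $x$, whereas $i$ truly prefers $x$ to $y$. One of them has an inversion on $\{x,y\}$. So the heads have at least $d-c$ inversions in total.

It follows that $\Delta=0$ whenever $I<k-c$. When $I=k-c$, a nonzero loss requires $t^*<d/n$, exactly $d-c$ inversions in the heads, and exactly $k-d$ in the tails. Call a profile of tails *tight* if it has $k-d$ inversions and crosses all the cuts $d+1,\dots,k$. The coefficient of $\phi^{k-c}$ is
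$$\sum_{d=c}^{k}\ \ \sum_{\substack{\text{heads with }d-c\text{ inversions}\\ \text{and }t^*<d/n}}\ \ \sum_{\text{tight tails}}\Delta.\tag{6}$$

The outer two sums are not empty. To see this, take $d=c$ and heads without inversions. Since $c$ is not a record, the lie lists an object outside $[c]$ ahead of object $c$. The other agents do not touch $c$ until $[c-1]$ is exhausted. So object $c$ is untouched at $t^*$, and $t^*<c/n$.

It remains to show that every innermost sum in (6) is positive. If $d=k$, the others eat from $S=[k]$ until it is exhausted, at some time $\tau$. The liar's share $z$ of $S$ satisfies $z<\tau$ and $z+(n-1)\tau=k$. Hence $z<k/n$, and $\Delta>0$. From now on, fix $d<k$ and heads with $t^*<d/n$.

**Step 2: the runs with tight tails.** Let $t$ be the time at which $i$ leaves $[d]$. It equals $d/n$ in the truthful run and $t^*$ in the lying run. Let $\tau_d$ be the time at which $[d]$ is exhausted. Between $t$ and $\tau_d$, agent $i$ eats $P(d+1)$ alone, by (R) and (E). Hence
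$$(n-1)\tau_d+t=d.\tag{7}$$
After $\tau_d$, the two reports prescribe the same behavior until $S$ is exhausted. We may therefore let her follow $P$ from $\tau_d$ onward in both runs. In each run, her share of $S$ equals the time at which $S$ is exhausted.

With tight tails, each cut $e\in\{d+1,\dots,k\}$ is crossed by exactly one agent, whom we call $o_e$. No later cut is crossed. For $e>d$, let $\tau_e$ be the time at which object $e$ is exhausted.

For $d<e\le k$, only $o_e$ can eat an object larger than $e$ before $\tau_e$. By (E), no such object is exhausted before $\tau_e$. Hence $\tau_d\le\tau_{d+1}\le\dots\le\tau_{k+1}$. Moreover, $o_e$ eats from $[e]$ until some time $\sigma_e\le\tau_e$, and from then until $\tau_e$ she eats outside $[e]$. Therefore
$$(n-1)\tau_e+\sigma_e=e.\tag{8}$$

Suppose that some $o_e$ ranks $e$ above all larger objects. Then $\sigma_e=\tau_e=e/n$, and both runs are in the same state at that time. The set $S$ is not exhausted earlier, since $\max S\ge k\ge e$. So $\Delta=0$, and we discard these tails.

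**Step 3: the remaining tails.** Now each $e\in\{d+1,\dots,k\}$ is the smaller object in an inversion of $o_e$. By tightness, the tails have no other inversions. A ranking is determined by its *inversion table*, which gives, for each object, the number of larger objects ranked above it. So the sequence $(o_{d+1},\dots,o_k)$ determines the tails.

Explicitly, for each maximal block $p,\dots,p'$ of consecutive cuts crossed by the same agent, that agent moves object $p'+1$ to just above object $p$. Every sequence in $N^{k-d}$ arises exactly once in this way.

The agent of such a block starts on object $p'+1$ at time $\tau_{p-1}$. The one exception is when she is $i$ and $p=d+1$, in which case she starts at time $t$. Put $o_d=i$ and $\sigma_d=t$, so that (7) becomes the case $e=d$ of (8). Then
$$\sigma_e=\begin{cases}\sigma_{e-1}&\text{if }o_e=o_{e-1},\\ \tau_{e-1}&\text{otherwise.}\end{cases}$$

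Let $\delta_e$ be the value of $\tau_e$ in the lying run minus its value in the truthful run. Let $M$ be the $n\times n$ matrix with $1$ on the diagonal and $-1/(n-1)$ elsewhere. By (8),
$$\delta_d=\frac{d/n-t^*}{n-1}>0,\qquad \delta_e=M_{o_{e-1}o_e}\,\delta_{e-1}.$$

If $o_k=i$, then $k+1\in S\subseteq[k+1]$, and everyone ranks $[k+1]$ on top. So $S$ is exhausted at time $(k+1)/n$ in both runs, and $\Delta=0$. If $o_k\ne i$, then $S=[k]$ and
$$\Delta=-\delta_k=-\delta_d\prod_{e=d+1}^{k}M_{o_{e-1}o_e}.\tag{9}$$

**Step 4: summation.** The terms (9) can have either sign. However, $M^2=\frac n{n-1}M$ and $\sum_{j\ne i}M_{ij}=-1$. Hence
$$\sum_{\text{tight tails}}\Delta=-\delta_d\sum_{j\ne i}\big(M^{k-d}\big)_{ij}=\delta_d\Big(\frac n{n-1}\Big)^{k-d-1}>0.$$
This proves part 1.

**Step 5: truncated noise.** Let $n\ge5$, let $\rho$ swap the first two positions, and let $k=4$. Then $c=1$. The sum (5) is now restricted to profiles in which each agent has at most one inversion. Its coefficients below degree $3$ vanish by Step 1.

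In (6), only $d=1$ contributes, since $t^*=d/n$ for $d\ge2$. The restriction means that $o_2,o_3,o_4$ are distinct. Among such sequences with $o_4\ne i$:

- there are $(n-1)(n-2)$ with $o_2=i$, each with product $(n-1)^{-2}$ in (9);
- there are $(n-1)(n-2)^2$ with $o_2\ne i$, each with product $-(n-1)^{-3}$.

The coefficient of $\phi^3$ is therefore $-\delta_1(n-2)/(n-1)^2<0$. So (1) fails for all small $\phi$. ∎

### 5.2 Many copies of each object

We do not know whether part 1 of Theorem 2 holds for every $\phi\in(0,1)$. The restriction to small noise can be removed when objects have many copies.

Fix $m\ge3$ objects. Let there be $q$ copies of each and $n=mq$ agents. PS runs as before, with a supply $q$ of each object. The definitions above, Proposition 1 and (4) carry over, with essential inequalities now requiring $k<m$.

Call a full-support noise distribution $\mu$ *regular* if it has the following two properties.

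> **(L)** There are weights $w_1>\dots>w_m>0$ such that, for $e\le x$, object $x$ is the favorite in $\{e,\dots,m\}$ with probability $w_x/W_e$, where $W_e=w_e+\dots+w_m$.
>
> **(T)** If $x<y$ and $P$ ranks $y$ above $x$, then exchanging $x$ and $y$ in $P$ strictly raises its probability.

Mallows noise is regular for every $\phi\in(0,1)$. The exchange in (T) lowers the number of inversions. The entries of the inversion table are independent, so the ranking of $\{e,\dots,m\}$ is again Mallows, which gives (L) with $w_x=\phi^x$.

*Logit noise* with weights $w_1>\dots>w_m>0$ (Luce, 1959; Plackett, 1975) is given by
$$\mu(P)=\prod_{l=1}^m\frac{w_{P(l)}}{w_{P(l)}+\dots+w_{P(m)}}.$$
It is also regular. Property (L) is Luce's choice rule. The exchange in (T) lowers some denominators, leaves the others unchanged, and preserves the product of the numerators.

**Theorem 3.** *Fix $m\ge3$ and a regular $\mu$. For all sufficiently large $q$:*

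1. *PS is robustly OBIC at the hidden-ranking prior $\pi_\mu$.*
2. *PS is not OBIC with respect to the i.i.d. prior $\mu^n$, which results from disclosing the hidden ranking.*

*Proof.* Draw all preferences independently from $\mu$, as in (4). Limits are taken as $q\to\infty$.

**Step 1: objects are exhausted in order.** Define three lower triangular $m\times m$ matrices. For $e\le x$:

- $B_{xe}=w_x/W_e$;
- $\hat B_{xe}$ is the fraction of the agents other than $i$ whose favorite in $\{e,\dots,m\}$ is $x$;
- for a report $R$ of agent $i$, $C^R_{xe}$ is $1$ if $x$ is the favorite of $R$ in $\{e,\dots,m\}$, and $0$ otherwise.

Consider the linear system
$$\big((n-1)\hat B+C^R\big)L^R=q\mathbf 1.\tag{10}$$
If the diagonal of $\hat B$ and the solution $L^R$ are positive, then (10) describes the run of PS. Stage $e$ has length $L^R_e$, the objects available during it are $e,\dots,m$, and it ends when $e$ is exhausted.

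Direct substitution gives
$$(B^{-1}v)_x=W_x\Big(\frac{v_x}{w_x}-\frac{v_{x-1}}{w_{x-1}}\Big),\tag{11}$$
where the second term is omitted for $x=1$. Since the weights strictly decrease, $L^*=B^{-1}\mathbf 1/m$ is positive.

By Hoeffding's inequality, all entries of $\hat B-B$ are at most $n^{-1/4}$ in absolute value, except with probability $o(1/n)$. Since $|\Delta|\le1$, the exceptional event contributes $o(1/n)$ to expected losses, and we disregard it. Outside this event, $L^R=L^*+o(1)$ uniformly. So for large $q$, (10) describes the run under every report.

Fix an essential pair $(\rho,k)$. Let $P=P_i$, $S=\mathrm{top}_k(P)$ and $r=\max S$. A report $R$ yields a share of $S$ of at most $\sum_{e\le r}L^R_e$, with equality if $R$ lists $S$ first.

**Step 2: lies that change the top set.** Suppose that $\rho$ lists some $u'>k$ ahead of some $u\le k$. By Step 1, the limiting loss is nonnegative for every $P$. If $P(u)=m$ and $P(u')=m-1$, the truthful share of $S$ is $1$, whereas the liar spends stage $m-1$ outside $S$. Such a $P$ has positive probability, so $G(\rho,k)$ has a positive limit.

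**Step 3: lies that reorder the top set.** Suppose now that $\rho$ permutes $[k]$. Both reports list $S$ first, so
$$\Delta=\sum_{e\le r}\big(L^P_e-L^{P\rho}_e\big).$$
Put $v=(C^{P\rho}-C^P)L^*$. Subtracting the two instances of (10) gives
$$(n-1)\big(L^P-L^{P\rho}\big)=B^{-1}v+o(1).$$
Under both reports, the agent eats from $[r]$ in exactly the stages $1,\dots,r$. Hence $\sum_{x\le r}v_x=0$. Summing (11) over $x\le r$, with $W_{m+1}=0$, we obtain
$$(n-1)\Delta=\sum_{x<r}v_x+\frac{W_r}{w_r}v_r+o(1)=\frac{W_{r+1}}{w_r}\,v_r+o(1).\tag{12}$$
To first order, then, the loss is proportional to the extra amount that the liar eats of the least popular object in $S$.

**Step 4: the expected loss is positive.** For $e\le r$, let $S_e=S\cap\{e,\dots,r\}$. Then
$$v_r=\sum_{e\le r}L^*_e\Big(\mathbf 1[P\rho\text{ ranks }r\text{ first in }S_e]-\mathbf 1[P\text{ ranks }r\text{ first in }S_e]\Big).$$
Fix $S$, $e$, and the set $K$ of positions that $S_e$ occupies in $P$. Let $u=\min K$, and let $u'$ be the member of $K$ that $\rho$ lists first. The first indicator equals $1$ exactly when $P(u')=r$, and the second exactly when $P(u)=r$.

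If $u=u'$, the indicators cancel. If $u<u'$, exchange the objects in positions $u$ and $u'$. This preserves $S$ and $K$, and maps the preferences with $P(u)=r$ bijectively to those with $P(u')=r$. Since $r$ is the largest object in $S_e$, property (T) shows that the exchange strictly raises probability.

So every triple $(S,e,K)$ makes a nonnegative contribution to the expectation of $W_{r+1}v_r/w_r$. The contribution is positive when $S=[k]$, $e=k-1$, and $K\subseteq[k]$ is a pair of positions whose order $\rho$ reverses, because then $r=k<m$. Thus $(n-1)G(\rho,k)$ has a positive limit.

The number of pairs $(\rho,k)$ does not depend on $q$. So all essential inequalities are strict for large $q$, and part 1 follows from Proposition 1.

**Step 5: disclosure.** Under $\mu^n$, consider type $P=(2,1,3,\dots,m)$, the report $(1,2,\dots,m)$, and $k=2$. Here $r=2$ and $v_2=-L^*_1$. By (12), $n-1$ times her expected loss tends to $-W_3L^*_1/w_2<0$. So (1) fails for all large $q$. ∎
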